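# The Capacitated Vehicle Routing Problem: Nearly Tight Size Bounds for Pseudo-Polynomial LP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Salazar-González introduced the *arc-packing* relaxation of the Capacitated Vehicle Routing Problem. With $n$ customers and vehicle capacity $Q$, it can be written as a linear program with $O(n^3Q)$ inequalities. We show that this is nearly optimal in the worst case, when costs are asymmetric and $Q=n^\gamma$ for a fixed positive integer $\gamma$. There are demands for which any linear relaxation that always attains the arc-packing bound, and whose constraints do not depend on the costs, needs $n^{3-o(1)}Q$ inequalities. This holds with arbitrary auxiliary variables, and even if the costs obey the triangle inequality. In the same setting, the corresponding size for set partitioning with non-elementary routes is $n^{2-o(1)}Q$. No complexity assumption is used.

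**Keywords:** vehicle routing, extended formulations, column generation.

## 1 Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), $n$ customers with positive integer demands must be served from a depot by vehicles of capacity $Q$. One seeks a cheapest set of routes that visits every customer once and overloads no vehicle.

Letchford and Salazar-González [13] asked how strong a linear programming (LP) relaxation of the CVRP can be if it must be solvable in time polynomial in $n$ and $Q$. They compared five relaxations. Two of them, `nSP` and `nSP+SE`, are priced in $O(n^2Q)$ time. The other three, `MCF2K`, `AP` and `nSP+AP`, need one knapsack problem per arc and are priced in $O(n^3Q)$ time. The last gave the best bounds, but the new relaxations were very slow, and the authors put their faster solution first among their open problems.

A natural remedy would be a smaller LP with an equally good bound. There are reasons to hope for one: the knapsack problems all have the same weights, and the objective involves only the $O(n^2)$ arc variables.

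We show that, in the worst case, almost nothing can be saved. Let $Q=n^\gamma$ for a fixed positive integer $\gamma$. Consider LP relaxations whose constraints may depend on the demands but not on the costs. Table 1 gives the number of inequalities needed to match each of the five bounds for all costs.

| Bound to be matched | Sufficient for all demands | Necessary for some demands |
|---|---|---|
| `nSP`, `nSP+SE` | $O(n^2Q)$ | $n^{2-\varepsilon}Q$, for any fixed $\varepsilon>0$ |
| `MCF2K`, `AP`, `nSP+AP` | $O(n^3Q)$ | $n^3Q/2^{O((\log n)^{2/3})}$ |

Table 1: Sizes of LP relaxations when $Q=n^\gamma$ and $n$ is large.

The lower bound in the second row is our main result. It cannot be obtained by simply adding up lower bounds for the individual knapsack problems, because a competing LP need not contain any commodity-flow variables. We construct instances in which the arc variables alone force the available items to depend on *both* ends of an arc.

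The results cover column generation schemes that price by shortest paths in cost-independent acyclic networks. They do not bound the running time of arbitrary algorithms, and they do not exclude smaller LPs with slightly weaker bounds.

Section 2 recalls the relaxations and related work. Section 3 gives a criterion for proving lower bounds on size. We apply it to the arc-packing relaxation in Section 4 and to set partitioning in Section 5. Section 6 lists open questions.

As in [13], costs are asymmetric and the fleet is unlimited. The depot is node $0$, and customer $v$ has demand $q_v\le Q$. The variable $x_e$ indicates whether arc $e$ is used, and we identify a CVRP solution with its vector $x$. The arcs leaving and entering $v$ form the sets $\delta^+(v)$ and $\delta^-(v)$. We call a customer *large* if its demand exceeds $Q/2$. For a relaxation `F`, we write $\mathcal P(\texttt F)$ for its projection into $x$-space. Logarithms are to base 2.

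## 2 Literature Review

All five relaxations satisfy the degree equations

$$x(\delta^+(v))=x(\delta^-(v))=1\qquad(v\ne0).\tag{1}$$

### 2.1 Set partitioning relaxations

The relaxation `nSP` writes $x$ as a non-negative combination of routes of load at most $Q$. A route may repeat a customer, whose demand is then counted at each visit. Adding the subtour elimination inequalities gives `nSP+SE`. Allowing only elementary routes gives `SPE`, whose bound is $\mathcal{NP}$-hard to compute [6].

### 2.2 Multi-commodity flow and arc-packing relaxations

For each customer $k$, the relaxation `MCF2K` [12] has a unit flow $f^k$ from the depot to $k$ and a unit flow $g^k$ from $k$ to the depot. Neither flow enters its source or leaves its sink. We call the pair *commodity $k$*. For a customer $v\ne k$, let $f^k(v)$ and $g^k(v)$ be the amounts passing through $v$. The constraints are

$$f^k(v)=g^v(k)\qquad(\text{customers }k\ne v),\tag{2}$$

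$$f^k_e+g^k_e\le x_e\qquad(\text{all }k,e),\tag{3}$$

$$\sum_{k\ne u,v}q_k(f^k_{uv}+g^k_{uv})\le(Q-q_u-q_v)x_{uv}\qquad(\text{all arcs }(u,v)),\tag{4}$$

where $q_0=0$. By (1) and (3), $f^k=x$ on $\delta^-(k)$ and $g^k=x$ on $\delta^+(k)$.

A *pattern* is a set of customers with total demand at most $Q$. For each arc $e=(u,v)$ between customers, there are also variables $\sigma_e^P\ge0$, indexed by the patterns containing $u$ and $v$, with

$$x_e=\sum_P\sigma^P_e,\qquad f^k_e+g^k_e=\sum_{P\ni k}\sigma^P_e\quad(k\ne u,v).\tag{5}$$

The arc-packing relaxation `AP` [13] uses patterns on all arcs, including those at the depot. It also splits each pattern into the customers served before and after the arc, and these two parts determine $g_e$ and $f_e$, respectively. The hybrid `nSP+AP` requires $x$ to be feasible for both `nSP` and `AP`. From [13] we have

$$\mathcal P(\texttt{SPE})\subseteq\mathcal P(\texttt{nSP+AP})\subseteq\mathcal P(\texttt{AP})\subseteq\mathcal P(\texttt{MCF2K}).\tag{6}$$

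### 2.3 Extended formulations

Dynamic programs can be turned into LPs with one variable per transition [14]; see [5] for a survey. Lower bounds on LP size go back to Yannakakis [17]. Superpolynomial bounds are known for the travelling salesman polytope [8] and for knapsack polytopes [2, 15]. The knapsack bound has recently been made exponential in the number of items [18]. Those results concern integer hulls, and the knapsack instances have exponentially large capacities. For the CVRP, Dollevoet *et al.* [6] showed that there is no strongest compact formulation unless $\mathcal P=\mathcal{NP}$. We know of no published lower bound that approaches the size of `AP`.

Our argument is of the rectangle-covering type [7, 17]. It uses random linear hashing [3], in the spirit of the lifting theorems of [9, 11]. It also uses Reed–Solomon codes that are *intersecting* in the sense of [4], a choice suggested by their large treewidth [10]. We prove all the facts about hashing and codes that we need.

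## 3 A Criterion for Lower Bounds

Subsection 3.1 defines the model. Subsection 3.2 introduces a set of vectors that will index CVRP solutions, and Subsection 3.3 gives the criterion.

### 3.1 Formulations and their size

Fix $n$, $Q$ and the demands. A *formulation* is a system of linear equations and inequalities, in $x$ and any auxiliary variables, such that every CVRP solution extends to a feasible point. Its *size* is the number of inequalities, including non-negativity constraints. Its *bound* for costs $c$ is the infimum of $c^Tx$ over its feasible points.

The upper bounds in Table 1 are standard.

**Proposition 1** *The bounds of `nSP` and `nSP+SE` are attained by formulations of size $O(n^2Q)$ and $O(n^2Q+n^3)$, respectively. Those of `MCF2K`, `AP` and `nSP+AP` are attained by formulations of size $O(n^3Q)$.*

**Proof.** The routes of `nSP` are the paths of an acyclic network whose states record a customer and a load. Replace the route variables by a flow in this network, which has $O(n^2Q)$ arcs. Subtour elimination can be imposed with $O(n^3)$ further inequalities [16].

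The patterns for an arc $e$, whether split or not, are the paths of a knapsack network with $O(nQ)$ arcs. Replace their variables by a flow of value $x_e$ in that network. $\square$

Our proofs produce points rather than costs. The next lemma supplies the costs.

**Lemma 1** *Let $\hat x$ be an affine combination of CVRP solutions in which every route contains exactly one large customer. Let `F` be `nSP`, `MCF2K` or `AP`. If $\hat x\notin\mathcal P(\texttt F)$, then there are positive integer costs $c$ for which $c^T\hat x$ is below the bound of `F`. For `nSP` and `AP`, they can be chosen to obey the triangle inequality.*

**Proof.** Take integer costs that strictly separate $\hat x$ from the rational polytope $\mathcal P(\texttt F)$. Adding a large constant to all arcs entering customers, and again to all arcs leaving customers, makes the costs positive. By (1), it preserves the separation.

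Let $K$ be the number of large customers, so that $\hat x(\delta^+(0))=K$. Both `nSP` and `AP` imply $x(\delta^+(0))\ge K$, since a route, or a pattern on an arc leaving the depot, serves at most one large customer. Also $\sum_ex_e=n+x(\delta^+(0))$. For these two relaxations, adding the same positive constant to *all* costs therefore preserves the separation. If the constant is large enough, the triangle inequality holds. $\square$

### 3.2 The index set

Fix positive integers $b$ and $\nu$, and let $t\in\{2b,2b+1\}$. These are constants for the purposes of $O(\cdot)$. Let $n'$ be a number with $n^{\Omega(1)}\le n'\le n$, and put $\kappa=\lceil(\log n)^{2/3}\rceil$.

By Bertrand's postulate, there is a prime $p$ between $(n')^{1/\kappa}/(2t)$ and $(n')^{1/\kappa}/t$ when $n$ is large. Let $H=\mathbb F_p^\kappa$ and $m=|H|$. For large $n$,

$$p>t,\qquad \log p\le\sqrt\kappa,\qquad n'/(2t)^\kappa\le m\le n'/t^\kappa.\tag{7}$$

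Call $y\in H^t$ a *codeword* if

$$\sum_{l=1}^t l^{\,e}y_l=0\qquad(e=0,\dots,b-1).\tag{8}$$

Any $b$ columns of this Vandermonde system are independent. Hence there are $m^{t-b}$ codewords. Moreover, any non-zero solution of (8), with entries in any vector space over $\mathbb F_p$, has at least $b+1$ non-zero entries.

We turn (8) into one knapsack equation by the usual digit encoding. For $z\in H$, read the $b\kappa$ entries of $(z,lz,\dots,l^{b-1}z)$ as integers between $0$ and $p-1$. Let $\omega_l(z)$ be the number with these digits in base $tp$, and let

$$W=(tp)^{b\kappa}\le(n')^b.$$

The sum $\sum_l\omega_l(y_l)$ involves no carries and is less than $W$. All its digits are multiples of $p$ if and only if $y$ is a codeword. So the codewords give at most $t^{b\kappa}$ different sums. Let $\tau$ be the most frequent, and define

$$\mathcal Y=\Big\{y\in H^t:\ \sum_l\omega_l(y_l)=\tau\Big\}.$$

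Every member of $\mathcal Y$ is a codeword.

Finally, let $G=H^\nu$, and regard $H$ as a subspace of $G$. Our index set is $\mathcal A=G\times G\times\mathcal Y$. It satisfies

$$|\mathcal A|\ge m^{2\nu+t-b}/t^{b\kappa}.\tag{9}$$

Its members $a=(i,j,y_1,\dots,y_t)$ have $r=t+2$ coordinates. We declare the following pairs of coordinates *linked*:

- $i$ with $j$;
- $i$ with each of $y_1,\dots,y_{t-b}$;
- $j$ with each of $y_{b+1},\dots,y_t$.

### 3.3 The criterion

Suppose that we have a CVRP solution $x(a)$ for each $a\in\mathcal A$. We say that a relaxation `F` *decodes* this family if the following holds. For every affine combination $\sum_a\alpha_ax(a)$ lying in $\mathcal P(\texttt F)$, there is a random member $\tilde a$ of $\mathcal A$ such that:

- **(D1)** $\Pr[\tilde a_\rho=z]=\sum_{a:\,a_\rho=z}\alpha_a$ for each coordinate $\rho$ and each value $z$;
- **(D2)** on each linked pair, every possible value of $\tilde a$ agrees with some $a$ for which $\alpha_a>0$.

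Note that the coefficients $\alpha_a$ may be negative. To show that decoding is expensive, we need a lemma on hashing.

Let $d=\lfloor\sqrt{(2\nu\kappa+1)r}\rfloor+1$ and $\Delta=p^{dr(r+1)}$. By (7), $\Delta=2^{O(\kappa)}$. Given linear maps $\theta_1,\dots,\theta_r:G\to\mathbb F_p^d$, write $a\sim_\rho a'$ if $\theta_\pi(a_l)=\theta_\pi(a'_l)$ for all $\pi\ne\rho$ and all coordinates $l$. For $a^*\in\mathcal A$, define

$$Z(a^*)=\{a\in\mathcal A:\ \text{for some }\rho,\ a\sim_\rho a^*\text{ and }\theta_\rho(a_\rho)\ne\theta_\rho(a^*_\rho)\}.$$

**Lemma 2** *Let $\mathcal B$ be a family of subsets of $\mathcal A$ with $|\mathcal B|\,\Delta<|\mathcal A|$. The maps and $a^*$ can be chosen so that every $B\in\mathcal B$ containing $a^*$ meets $Z(a^*)$.*

**Proof.** Each relation $\sim_\rho$ divides each $B\in\mathcal B$ into *$\rho$-classes*. Call a $\rho$-class *thick* if the $\rho$-th coordinates of its members span an affine space of dimension at least $d$.

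Choose the maps independently and uniformly at random. The $\rho$-classes do not depend on $\theta_\rho$. Given the other maps, $\theta_\rho$ is constant on the $\rho$-th coordinates of a given thick $\rho$-class with probability at most $p^{-d^2}$. The total number of classes is at most

$$r|\mathcal B||\mathcal A|\le r|G|^{2r}\le p^{(2\nu\kappa+1)r}<p^{d^2}.$$

We can therefore fix the maps so that this happens for no thick class.

Call $a\in B$ *exceptional for $B$* if none of its $r$ classes in $B$ is thick. Group the members of $B$ by the array $(\theta_\pi(a_l))_{\pi,l}$. There are at most $p^{dr^2}$ groups, and the members of a group share all their classes. If they are exceptional, then each coordinate takes at most $p^d$ values in the group, so the group has at most $p^{dr}$ members. Thus at most $\Delta$ points are exceptional for $B$.

Some $a^*\in\mathcal A$ is consequently exceptional for no $B$. If $a^*\in B$, it lies in a thick $\rho$-class of $B$ for some $\rho$, and that class meets $Z(a^*)$. $\square$

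**Proposition 2** *Suppose that `F` decodes the family $x(a)$. Then every formulation of size $s$ with $(s+1)\Delta<|\mathcal A|$ has a feasible point whose $x$-part is an affine combination of the $x(a)$ and lies outside $\mathcal P(\texttt F)$.*

**Proof.** Extend each $x(a)$ to a feasible point $\xi(a)$ of the formulation. For each inequality, take the set of all $a$ for which $\xi(a)$ satisfies it strictly. Apply Lemma 2 to these sets together with $\mathcal A$ itself. Then $Z=Z(a^*)$ is non-empty. For small $\eta>0$, let

$$\hat\xi=\frac{\sum_{a\in Z}\xi(a)-\eta\,\xi(a^*)}{|Z|-\eta}.\tag{10}$$

This point satisfies all equations. Any inequality with positive slack at $\xi(a^*)$ also has positive slack at some $\xi(a)$ with $a\in Z$. Hence $\hat\xi$ is feasible when $\eta$ is small enough.

Suppose that its $x$-part lies in $\mathcal P(\texttt F)$, and let $\tilde a$ satisfy (D1) and (D2). Say that coordinate $l$ of a vector $a$ has *colour* $\pi$ if $\theta_\pi(a_l-a^*_l)\ne0$. Say that coordinate $\rho$ is *marked* if it has colour $\rho$.

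Each member of $Z$ shows just one colour and has exactly one marked coordinate, whereas $a^*$ has none. By (D1), the expected number of marked coordinates of $\tilde a$ is

$$|Z|/(|Z|-\eta)>1.$$

So some possible value $(i,j,y)$ of $\tilde a$ shows two different colours, $\pi$ and $\pi'$. By (D2), no coordinate has two colours, and linked coordinates do not have different colours.

The vector $(\theta_\pi(y_l-y^*_l))_l$ solves (8). Colour $\pi$ therefore appears on none of the $y_l$ or on at least $b+1$ of them, and the same holds for $\pi'$. As $2(b+1)>t$, one of the colours, say $\pi$, appears only on $i$ or $j$. Since $i$ and $j$ are linked, $\pi'$ appears on neither, and so it appears on at least $b+1$ of the $y_l$. But each of $i$ and $j$ is linked to all except $b$ of the $y_l$. This is a contradiction. $\square$

## 4 The Arc-Packing Relaxation

We now construct a family of $n^{3-o(1)}Q$ solutions that `MCF2K` decodes. Subsection 4.1 describes it, Subsection 4.2 determines the commodity flows, and Subsection 4.3 completes the proof.

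### 4.1 The instances

Let $Q=n^\gamma$. In Subsection 3.2, take $b=\gamma$, $t=2b+1$, $\nu=1$ and $n'=n/\beta$, where $\beta$ is a large constant depending on $\gamma$. Number the members of $G=H$ from $1$ to $m$, so that $i$ and $j$ can also be read as integers.

**Core customers.** These are:

- *markers* $\mu_u$, $\psi_u$ and $\psi'_u$, for $u=1,\dots,m$;
- a final customer $\zeta$;
- *chains* $D$, $E^1,\dots,E^b$ and $F^1,\dots,F^b$, where a chain $C$ consists of customers $C_0,\dots,C_m$;
- *layers* $L_1,\dots,L_t$, where $L_l$ contains one *item* for each $z\in H$.

Layer $L_l$ belongs to the chain $E^l$, and $L_{b+1+l}$ belongs to $F^l$, for $l=1,\dots,b$. We call $L_{b+1}$ the *middle layer*. The chains $E^l$ with $l$ odd and $F^l$ with $l$ even are *ascending*. The other $E^l$ and $F^l$ are *descending*.

**The main route.** Fix $a=(i,j,y)\in\mathcal A$, and select the item $y_l$ from each layer $L_l$. Each chain $C\ne D$ is visited in two passes, shown in Table 2. Here $u=i$ for the chains $E^l$ and $u=j$ for the chains $F^l$, and "item" means the item selected from the layer of $C$.

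| Chain | $X$-pass | $Y$-pass |
|---|---|---|
| ascending | $C_0,C_1,\dots,C_{u-1}$ | item, $C_u$ |
| descending | $C_u$, item | $C_{u-1},\dots,C_1,C_0$ |

Table 2: The two passes through a chain.

Reversing all arcs and exchanging $X$ with $Y$ turns one row of the table into the other.

Let $X_E$ be the concatenation of the $X$-passes of $E^b,\dots,E^1$, and $Y_E$ that of the $Y$-passes of $E^1,\dots,E^b$. Define $X_F$ and $Y_F$ in the same way. The *main route* of $a$ is

$$0,\ D_0,\dots,D_{j-1},\ \psi'_j,\ Y_F,\ (*),\ X_E,\ \mu_i,\ \psi_j,\ D_j,\dots,D_m,\ Y_E,\ (*),\ X_F,\ \zeta,\ 0.$$

The middle item goes at the first $(*)$ if $b$ is even, and at the second if $b$ is odd. The other $(*)$ is empty. In both cases, the neighbours of the middle item are $E^b_i$ and $F^b_j$.

For example, when $b=1$ the main route is

$$0,\ D_0,\dots,D_{j-1},\ \psi'_j,\ F_{j-1},\dots,F_0,\ E_0,\dots,E_{i-1},\ \mu_i,\ \psi_j,\ D_j,\dots,D_m,\ y_1,\ E_i,\ y_2,\ F_j,\ y_3,\ \zeta,\ 0.$$

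An arc used by some main route is a *core arc*, and the arcs $(\mu_i,\psi_j)$ are *central*.

The idea is that a flow forgets $i$ and $j$ whenever it passes an item. The chains restore this information, since the nodes occupied by one pass are unavailable to the other.

**Demands.** The item $z$ in $L_l$ has demand $2^lW+\omega_l(z)$. The items on any main route therefore have total demand

$$\Lambda=\sum_{l=1}^t2^lW+\tau.$$

The chain nodes, the $\psi'_u$ and $\zeta$ have demand 1. Without $\mu_i$ and $\psi_j$, a main route has load $\Lambda+m+3+b(i+j+2)$. This is at most $U:=\Lambda+m+3+b(2m+2)$. Set

$$q_{\psi_j}=2U-bj,\qquad q_{\mu_i}=Q-2U-\big(\Lambda+m+3+b(i+2)\big).$$

Every main route then has load exactly $Q$.

We have $U=O(W)$ and $W\le Q/\beta^\gamma$, so we can choose $\beta$ to make $Q>6U$. Then $q_{\mu_i}\ge Q-3U>Q/2$, and the $\mu_i$ are the only large core customers. Also $q_{\psi_j}>U$, so a pattern on a central arc contains only one of the $\psi_j$.

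**The other routes.** Each core customer $v\ne\zeta$ has an *escort* $\bar v$ of demand $Q-q_v$. There is also one *spare* customer of demand $Q-3U$. So far there are $O(m)$ customers, which is at most $n$ for large $\beta$. Add customers of demand $Q$ to bring the number up to $n$.

The solution $x(a)$ consists of the main route of $a$ and the following routes:

- $(0,\bar v,v,0)$ for each core customer $v$ off the main route;
- $(0,\bar\mu_i,\text{spare},0)$;
- a separate route for every remaining customer.

Every route is feasible and contains exactly one large customer.

### 4.2 The commodity flows

In this subsection, $x=\sum_a\alpha_ax(a)$ is an affine combination that extends to a solution $(x,f,g,\sigma)$ of `MCF2K`.

Every linear equation satisfied by all the $x(a)$ also holds for $x$. In particular, $x$ vanishes on arcs used by no $x(a)$, and $x_{\bar vv}=x_{v0}$ for each core customer $v\neq\zeta$. The core arcs entering a core customer $v$ have the same total value as those leaving it. We call this value $w(v)$.

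Put $h^k(v)=f^k(v)+g^k(v)$. By (2), $h^k(v)=h^v(k)$.

**Lemma 3** *Let $k$ and $v$ be distinct core customers.*

*(a) Commodity $k$ enters and leaves $v$ only on core arcs, and $h^k(v)\le w(k)$.*

*(b) If $k$ and $v$ are both among the $\mu_u$, or both among the $\psi_u$, then $h^k(v)=0$.*

*(c) If $v$ is not $D_0$ and not among the $\mu_u$ or $\psi_u$, then*

$$\sum_uh^{\psi_u}(v)=\sum_uh^{\mu_u}(v)\le w(v).$$

**Proof.** Only core arcs are used at $\zeta$. For $v\ne\zeta$, the other arcs to consider are $(\bar v,v)$ and $(v,0)$. The customers $\bar v$ and $v$ fill a vehicle, so commodity $k$ does not use $(\bar v,v)$.

The flow $g^{\bar v}$ brings $x_{\bar vv}$ units to $v$. By (5), they cannot continue to another customer. Hence $g^{\bar v}_{v0}\ge x_{\bar vv}=x_{v0}$. This exhausts the right-hand side of (4) for the arc $(v,0)$, so commodity $k$ does not use that arc either. Exchanging the roles of $k$ and $v$ and using (3), we get $h^k(v)=h^v(k)\le w(k)$. This proves (a).

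Part (b) follows from (a) and from (5) on the central arcs.

In (c), both sums equal the total flow of commodity $v$ on the central arcs. The inequality follows from (5) on the core arcs entering $v$, because a pattern contains at most one $\mu_u$. $\square$

We will use the following observation twice. Suppose that non-negative numbers $z_{uv}$, with $1\le u,v\le m$, satisfy

$$\sum_{v\ge u}z_{uv}\ge\lambda_u\quad\text{for all }u,\qquad\sum_uz_{uv}\le\lambda_v\quad\text{for all }v.\tag{11}$$

Then $z_{uu}=\lambda_u$, and all other entries are zero. Indeed, row $m$ exhausts column $m$, after which row $m-1$ exhausts column $m-1$, and so on. The same conclusion holds if the first sum runs over $v\le u$.

**Lemma 4** *Fix $u$, and let $\lambda_u=w(\psi_u)$. The flow $f^{\psi_u}$ sends $\lambda_u$ along $0,D_0,\dots,D_{u-1},\psi'_u$. The flow $g^{\psi_u}$ sends $\lambda_u$ along $D_u,\dots,D_m$ and through $\zeta$. Commodity $\psi_u$ avoids $\psi'_v$ for $v\ne u$. Moreover, $g^{\mu_u}(D_m)=w(\mu_u)$.*

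**Proof.** By Lemma 3(a) and flow conservation, $f^{\psi_u}$ sends $\lambda_u$ along $(0,D_0)$, and $g^{\psi_u}$ sends $\lambda_u$ along $(\zeta,0)$.

The flow $g^{\psi_u}$ sends $\lambda_u$ along $(\psi_u,D_u)$, so Lemma 3(a) gives $f^{\psi_u}(D_u)=0$. By Lemma 3(b), $f^{\psi_u}$ enters the chain $D$ only at $D_0$. It must therefore leave through the nodes $\psi'_v$ with $v\le u$.

Since $w(\psi'_v)=\lambda_v$, Lemma 3(c) shows that the numbers $z_{uv}=h^{\psi_u}(\psi'_v)$ satisfy the second version of (11). Thus $f^{\psi_u}$ leaves $D$ through $\psi'_u$, and $g^{\psi_u}$ uses no $\psi'_v$. The latter flow consequently stays in $D$ until it reaches $D_m$.

By (2), we now have $f^{D_m}(\psi_u)=w(\psi_u)$ for all $u$. Hence $f^{D_m}=x$ on every central arc. A second use of (2) gives $g^{\mu_u}(D_m)=f^{D_m}(\mu_u)=w(\mu_u)$. $\square$

The next lemma is the heart of the construction.

**Lemma 5** *Let $C=E^l$ and $k_u=\mu_u$, or let $C=F^l$ and $k_u=\psi_u$. Put $\lambda_u=w(k_u)$. Then, for every $u$:*

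*(a) $h^{k_u}(C_v)$ equals $\lambda_u$ for $v\le u$, and equals $0$ for $v>u$;*

*(b) commodity $k_u$ sends a total of $\lambda_u$ through the layer of $C$, all of it over arcs joining that layer with $C_u$;*

*(c) if $l=b$, statement (b) also holds for the middle layer.*

**Proof.** For the chains $E^l$, define

$$X^u=f^{\mu_u},\qquad Y^u=g^{\mu_u},\qquad E^0_u=\mu_u,\qquad E^0_0=D_m.$$

For the chains $F^l$, define

$$X^u=g^{\psi_u},\qquad Y^u=f^{\psi_u},\qquad F^0_u=\psi'_u,\qquad F^0_0=\zeta.$$

Let $R$ denote $E^{l-1}$ or $F^{l-1}$, as appropriate. We use induction on $l$, with the following hypothesis when $C$ is ascending.

> **(H)** For each $u$, the flow $X^u$ sends $\lambda_u$ along $(C_{u-1},R_u)$. There is no other flow of $X^u$ or $Y^u$ on the arcs $(C_{v-1},R_v)$, $1\le v\le m$. Also, $Y^u(R_0)=\lambda_u$.

When $C$ is descending, the hypothesis is obtained by reversing the arcs and exchanging $X$ with $Y$. Lemmas 3 and 4 give (H) for both $E^1$ and $F^1$. The inductive step is unchanged by this reversal, so we assume that $C$ is ascending.

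Let $L$ be the layer of $C$. The core arcs entering $L$ are exactly those leaving $R_0$. Core arcs enter $C$ only from $L$ or at $C_0$. Those leaving $C$ are the arcs $(C_{v-1},R_v)$ and the *onward* arcs, which follow a $Y$-pass.

By (H) and Lemma 3(a), $X^u(R_0)=0$. Thus $L$ carries $\lambda_u$ units of $Y^u$ and none of $X^u$, and $X^u$ enters $C$ only at $C_0$. At most $\lambda_u$ units enter there, and $\lambda_u$ units leave along $(C_{u-1},R_u)$. Hence $X^u$ sends $\lambda_u$ along $C_0,\dots,C_{u-1},R_u$ and has no other flow in $C$.

By Lemma 3(a), $Y^u$ avoids $C_0,\dots,C_{u-1}$. Therefore

$$\sum_{v\ge u}Y^u(C_v)\ge\lambda_u.$$

For $v\ge1$, we have $w(C_v)=\sum_{u\ge v}\lambda_u$. Of this amount, the flows $X^u$ use $\sum_{u>v}\lambda_u$. Lemma 3(c) then gives

$$\sum_uY^u(C_v)\le\lambda_v.$$

By (11), $Y^u$ sends $\lambda_u$ through $C_u$ and avoids the rest of $C$. This proves (a) and (b).

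The flow $Y^u$ cannot continue from $C_u$ to $C_{u+1}$, and by (H) it cannot go to $R_{u+1}$. So the onward arcs carry $\lambda_u$ units of $Y^u$ out of $C_u$, and no other flow of $X^u$ or $Y^u$. If $l<b$, this fact and $X^u(C_0)=\lambda_u$ form hypothesis (H) for the next chain. If $l=b$, the onward arcs are exactly the core arcs entering the middle layer, which proves (c). $\square$

### 4.3 The lower bound

**Proposition 3** *The relaxation `MCF2K` decodes the family of Subsection 4.1.*

**Proof.** Let $x$ be as in Subsection 4.2. The central arcs have total value 1. We can therefore draw a central arc $e=(\mu_i,\psi_j)$ together with a pattern $P$, with probability $\sigma_e^P$. For any core customer $v$ that is not an end of a central arc, (2) and (5) give

$$\Pr[v\in P,\ i=u]=h^{\mu_u}(v),\qquad\Pr[v\in P,\ j=u]=h^{\psi_u}(v).\tag{12}$$

Also $\Pr[i=u]=w(\mu_u)$ and $\Pr[j=u]=w(\psi_u)$.

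By (12) and Lemmas 3–5, the core customers in $P$ other than items are exactly those of a main route with indices $i$ and $j$. Their demand is $Q-\Lambda$. So the items in $P$ have demand at most $\Lambda$.

By Lemma 5, the expected number of items of $P$ in each layer is 1. By Lemma 3(c), $\Pr[v\in P]\le w(v)$ for each item $v$. Since $w$ sums to 1 on each layer, it follows that

$$\Pr[v\in P]=w(v)\qquad\text{for every item }v.\tag{13}$$

The expected demand of the items in $P$ is therefore $\sum_vq_vw(v)=\Lambda$, where the sum is over all items. Hence that demand is always exactly $\Lambda$.

Next, $P$ contains exactly one item from each layer. Suppose that this is known for the layers above $L_l$. The capacity left for $L_1,\dots,L_l$ is at most

$$\sum_{l'\le l}2^{l'}W+\tau<2^{l+1}W.$$

So $P$ has at most one item from $L_l$. The expected number is 1, so it always has exactly one.

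The items in $P$ thus define a vector $y$ with $\sum_l\omega_l(y_l)=\tau$. Put $\tilde a=(i,j,y)\in\mathcal A$. Property (D1) follows from (13) and the distributions of $i$ and $j$.

It remains to check (D2). For the pair $i,j$, the arc $(\mu_i,\psi_j)$ has positive value. For $l\le b+1$, equation (12) and Lemma 5 give an arc of positive value joining the item $y_l$ with $E^{\min(l,b)}_i$. For $l\ge b+1$, they give one joining $y_l$ with node $j$ of the corresponding $F$-chain. Any arc of positive value is used by some $x(a)$ with $\alpha_a>0$. In each of these cases, that $a$ agrees with $\tilde a$ on the pair concerned. $\square$

**Theorem 1** *For each positive integer $\gamma$ there is a constant $K_\gamma$ with the following property. For all sufficiently large $n$ and $Q=n^\gamma$, there are demands such that any formulation of size less than*

$$\frac{n^3Q}{2^{K_\gamma(\log n)^{2/3}}}$$

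*gives a smaller bound than `MCF2K` for some positive costs. It also gives a smaller bound than `AP` and `nSP+AP` for some positive costs that obey the triangle inequality.*

**Proof.** By (7) and (9),

$$|\mathcal A|\ge m^{\gamma+3}/t^{b\kappa}\ge n^3Q/2^{O(\kappa)}.$$

Recall that $\Delta=2^{O(\kappa)}$. For a suitable $K_\gamma$, Propositions 2 and 3 show that the formulation admits an affine combination $\hat x$ of the $x(a)$ with $\hat x\notin\mathcal P(\texttt{MCF2K})$. The result now follows from (6) and Lemma 1. $\square$

Three comments on Theorem 1 are in order.

- Consider a column generation scheme whose columns are the paths of acyclic networks, with coefficients that are additive along paths. Suppose that the networks and the master constraints do not depend on the costs. As in Proposition 1, the scheme yields a formulation whose size is at most the number of network arcs plus the number of other inequalities in the master. If the scheme always attains the `AP` bound, this total is at least $n^{3-o(1)}Q$ on our instances.

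- By Proposition 1, matching `AP` on these instances requires an LP that is $n^{1-o(1)}$ times larger than one that matches `nSP+SE`.

- The long routes in the construction are necessary. If at most $L$ customers fit in a vehicle, colour-coding [1] represents the elementary routes by networks with $2^{O(L)}n^2Q\log n$ arcs in total. A state records a colouring, the colours already used, the current customer and the load. For $L=o(\log n)$, even the `SPE` bound is then attained with size $n^{2+o(1)}Q$.

## 5 The Set Partitioning Relaxation

The criterion also applies to `nSP`, for which no chains are needed.

**Theorem 2** *Fix a positive integer $\gamma$ and a number $\varepsilon>0$. For all sufficiently large $n$ and $Q=n^\gamma$, there are demands such that any formulation of size less than $n^{2-\varepsilon}Q$ gives a smaller bound than `nSP` and `nSP+SE` for some positive costs that obey the triangle inequality.*

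**Proof.** In Subsection 3.2, choose $\nu$ with $2/(\nu+1)<\varepsilon$. Take $b=\gamma(\nu+1)$, $t=2b$ and $n'=(n/\beta)^{1/(\nu+1)}$, where $\beta$ is a large constant. Then $W\le Q/\beta^\gamma$.

Create a core customer $(l,u,z)$ of demand $1+\omega_l(z)$ for each $l\le t$, $u\in G$ and $z\in H$. Add a core customer $\zeta$ of demand $Q-t-\tau$. The main route of $a=(i,j,y)$ is

$$0,\ (1,i,y_1),\dots,(b,i,y_b),\ (b+1,j,y_{b+1}),\dots,(t,j,y_t),\ \zeta,\ 0,$$

and its load is $Q$. Give each core customer other than $\zeta$ an escort, and pad with customers of demand $Q$. Define $x(a)$ as in Subsection 4.1, but without a spare customer. For large $\beta$ and $n$, this uses $n$ customers, and each route contains exactly one large customer.

Suppose that an affine combination $x$ of these solutions lies in $\mathcal P(\texttt{nSP})$, and decompose it into routes. A route that uses $(\bar v,v)$ is full and must continue along $(v,0)$. Since $x_{\bar vv}=x_{v0}$, no other route uses $(v,0)$.

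It follows that the routes starting on a core arc stay on core arcs, and that they account for all of $x$ on those arcs. Their total weight is 1 and their average load is $Q$, so each has load $Q$. Each is therefore the main route of a member of $\mathcal A$.

Draw one of these routes according to its weight, and let $\tilde a$ be its index. Property (D1) holds because the routes reproduce $x$ on the core arcs. Property (D2) holds because the values of each linked pair can be read from a single arc of the route. Thus `nSP` decodes the family.

Finally, (7) and (9) give

$$|\mathcal A|/\Delta\ge m^{2\nu+b}/2^{O(\kappa)}\ge n^{2-2/(\nu+1)}Q/2^{O(\kappa)},$$

which exceeds $n^{2-\varepsilon}Q+1$ for large $n$. Proposition 2 and Lemma 1 complete the proof. $\square$

## 6 Conclusion

For capacities $Q=n^\gamma$ with $\gamma$ a fixed positive integer, we have determined the worst-case LP size needed to match each of the five relaxations compared in [13], up to a factor $n^{o(1)}$. In each case, the known pricing networks are nearly optimal. A substantially smaller LP must adapt its constraints to the costs, exploit special demands, or sometimes give a weaker bound.

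Several questions remain. Our construction uses the directions of the arcs and carefully chosen demands, so it does not settle the symmetric or unit-demand cases. We have not proved a matching bound for capacities between consecutive powers of $n$. It would also be useful to know how large an LP must be to come within a given percentage of the arc-packing bound.
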